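\documentclass[runningheads]{llncs}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\newcommand{\Rad}{\hat{\mathfrak{R}}}
\newcommand{\Es}{\mathbb{E}_{\bm{\sigma}}}

\begin{document}
\title{How Much Mixup Reduces the Rademacher Complexity: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{How Much Mixup Reduces the Rademacher Complexity}
\institute{}
\maketitle

\begin{abstract}
Mixup regularizes a model by training it on convex combinations of examples.
Kimura stated that, for linear classifiers, the resulting drop in empirical
Rademacher complexity is at most a constant times $s/\sqrt{n}$, where $n$ is
the sample size and $s^2$ is the sample variance.
We prove this theorem, with the same constant, by one triangle inequality and
one second-moment estimate.
Here $s^2$ is the variance of the input vectors, as in Kimura's computation;
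with the variance of their lengths the inequality is false.
We also show that the constant is optimal, and we derive the companion theorem
for neural networks from the triangle inequality as well.
\end{abstract}

\section{Introduction}
A model that fits its training data well may still predict poorly, and data
augmentation is a common remedy.
One of its most popular forms is mixup~\cite{zhang2018mixup}, which trains on
the inputs
\begin{equation}
  \tilde{\bm{x}}_{ij}=\lambda\bm{x}_i+(1-\lambda)\bm{x}_j
\end{equation}
with labels combined in the same proportions.
Kimura~\cite{kimura2020} measures the effect of this operation by the change in
empirical Rademacher complexity.
The main result of that paper, its Theorem~2, bounds the change for linear
classifiers, and its Theorem~3 is an analogue for neural networks.

Our approach is to subtract first and estimate afterwards.
The complexity of a linear class is a norm of the sample, so it changes by at
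most the norm of the displacement caused by mixup.
Neither complexity has to be estimated on its own.
The results are as follows:
\begin{itemize}
  \item For linear classifiers, the main theorem follows from a single chain of
  two inequalities, which also bounds the absolute value of the change
  (Theorem~\ref{thm:linear}).
  \item For neural networks, the companion theorem follows in one line and holds
  for every sample size (Theorem~\ref{thm:nn}).
  \item In the linear case the complexity never increases, and the constant
  cannot be improved (Proposition~\ref{prop:optimal}).
  The two theorems do not depend on this complement.
\end{itemize}

\section{Related Works}
\subsection{The Earlier Proof}
The only earlier argument for the main theorem that we know is the one
in~\cite{kimura2020}.
It bounds each of the two complexities from above, splits the squared norms of
the mixed inputs, subtracts the two bounds, and merges the resulting square
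roots.
Two of these steps are not valid as written.
The splitting discards cross terms whose sum,
$2\lambda(1-\lambda)n\|\bar{\bm{x}}\|_2^2$, is positive when $0<\lambda<1$ and
the sample mean $\bar{\bm{x}}$ is nonzero.
Moreover, a difference of upper bounds need not bound the difference.
Our proof keeps the dual-norm formula and the second-moment estimate of that
argument, applies the estimate once, and needs no splitting or merging.

\subsection{Data Augmentation and Rademacher Complexity}
The two tools just mentioned are classical, as is the subadditivity of
Rademacher averages~\cite{bartlett2002}.
Shimada et al.~\cite{shimada2019} bound the complexity after mixing from above,
and Zhang et al.~\cite{zhang2021} do so for classes defined by the regularizer
that mixup induces.
Carratino et al.~\cite{carratino2022} describe mixup as shrinkage toward the
mean followed by a centered perturbation, and we write the mixed sample in this
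shrinkage form.
Closest in spirit, Abbahaddou et al.~\cite{abbahaddou2025} bound the increase in
complexity under augmentation by a Lipschitz constant times the largest expected
displacement of an example; that bound has no factor $1/\sqrt{n}$.
Chen et al.~\cite{chen2020} show that averaging over a group of symmetries does
not increase Rademacher complexity, an idea we use in
Proposition~\ref{prop:optimal}.

\section{Notations and Preliminaries}
Fix a sample $B=(\bm{x}_1,\dots,\bm{x}_n)$ of vectors in $\mathbb{R}^d$, and let
$\sigma_1,\dots,\sigma_n$ be independent uniform signs.

\begin{definition}{(Empirical Rademacher complexity)}
For a class $H$ of real-valued functions on $\mathbb{R}^d$, put
\begin{equation}
  \Rad_B(H)=\Es\Big[\sup_{h\in H}\frac1n\sum_{i=1}^n\sigma_i h(\bm{x}_i)\Big].
\end{equation}
\end{definition}

\begin{definition}{(Sample variance)}
With $\bar{\bm{x}}=\frac1n\sum_i\bm{x}_i$, define $s\geq0$ by
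\begin{equation}\label{eq:variance}
  s^2=\frac1n\sum_{i=1}^n\|\bm{x}_i-\bar{\bm{x}}\|_2^2
     =\frac1n\sum_{i=1}^n\|\bm{x}_i\|_2^2-\|\bar{\bm{x}}\|_2^2.
\end{equation}
\end{definition}
The last expression is exactly the quantity denoted by $s^2(\|\bm{x}\|_2)$ in
the proof of~\cite[Theorem~2]{kimura2020}; see also Remark~\ref{rem:variance}.
As in that proof, the mixing partner $\bm{x}_j$ is averaged over the sample.

\begin{definition}{(Complexity with mixup)}
Let $\tilde B=(\tilde{\bm{x}}_1,\dots,\tilde{\bm{x}}_n)$, where
\begin{equation}\label{eq:mixed}
  \tilde{\bm{x}}_i=\mathbb{E}_j\big[\lambda\bm{x}_i+(1-\lambda)\bm{x}_j\big]
  =\bm{x}_i-(1-\lambda)(\bm{x}_i-\bar{\bm{x}}),
\end{equation}
and put $\Rad^*_B(H)=\Rad_{\tilde B}(H)$.
\end{definition}

\section{Complexity Reduction for Linear Classifiers}
For $\Lambda>0$, consider the class
\begin{equation}
  H_\ell=\big\{\bm{x}\mapsto\bm{w}^T\bm{x}\ \big|\
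  \bm{w}\in\mathbb{R}^d,\ \|\bm{w}\|_2\leq\Lambda\big\}.
\end{equation}

\begin{theorem}\label{thm:linear}
For every sample $B$ and every real $\lambda$,
\begin{equation}\label{eq:main}
  \big|\Rad_B(H_\ell)-\Rad^*_B(H_\ell)\big|
  \leq\frac{\Lambda|1-\lambda|}{\sqrt n}\,s.
\end{equation}
\end{theorem}
\begin{proof}
Let $\bm{u}=\sum_i\sigma_i\bm{x}_i$ and
$\bm{z}=\sum_i\sigma_i(\bm{x}_i-\bar{\bm{x}})$.
By \eqref{eq:mixed}, $\sum_i\sigma_i\tilde{\bm{x}}_i=\bm{u}-(1-\lambda)\bm{z}$,
and $\Es\|\bm{z}\|_2^2=ns^2$ because $\Es[\sigma_i\sigma_j]=\delta_{ij}$.
Since $\sup_{\|\bm{w}\|_2\leq\Lambda}\bm{w}^T\bm{a}=\Lambda\|\bm{a}\|_2$ for
every $\bm{a}$, the triangle inequality and
$\Es\|\bm{z}\|_2\leq(\Es\|\bm{z}\|_2^2)^{1/2}$ give
\begin{align*}
  \big|\Rad_B(H_\ell)-\Rad^*_B(H_\ell)\big|
  &=\frac{\Lambda}{n}
    \Big|\Es\big[\|\bm{u}\|_2-\|\bm{u}-(1-\lambda)\bm{z}\|_2\big]\Big|\\
  &\leq\frac{\Lambda|1-\lambda|}{n}\,\Es\|\bm{z}\|_2
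   \leq\frac{\Lambda|1-\lambda|}{\sqrt n}\,s. \tag*{$\square$}
\end{align*}
\end{proof}

Dropping the absolute value on the left gives~\cite[Theorem~2]{kimura2020} with
its constant $C^\Lambda_\lambda=\Lambda|1-\lambda|$.

\begin{remark}\label{rem:variance}
The wording of that theorem describes $s^2$ as the variance of the norms of the
inputs, whereas its proof uses \eqref{eq:variance}.
The wording cannot be taken literally, whatever the constant.
Let $0<\lambda<1$, let $n$ be even, and let half of the inputs equal a unit
vector $\bm{e}$ and half equal $-\bm{e}$.
The numbers $\|\bm{x}_i\|_2$ have variance zero.
However, $\tilde B=\lambda B$, so the complexity drops by
$(1-\lambda)\Rad_B(H_\ell)>0$.
\end{remark}

\begin{remark}
The proof uses no property of the center $\bar{\bm{x}}$.
If the partner is averaged over a population with mean $\bm{\mu}$, it gives
\eqref{eq:main} with $s^2$ replaced by
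$\frac1n\sum_i\|\bm{x}_i-\bm{\mu}\|_2^2$.
Also, the usual upper bound $\frac{\Lambda}{n}(\sum_i\|\bm{x}_i\|_2^2)^{1/2}$ on
the complexity itself changes by at most the right side of \eqref{eq:main},
because $B$ and $\tilde B$ are at Euclidean distance $|1-\lambda|\sqrt n\,s$ in
$\mathbb{R}^{nd}$.
\end{remark}

\section{Complexity Reduction for Neural Networks}
Now let $\lambda\in[0,1]$, and consider ReLU networks with $L$ layers whose
weight matrices have Frobenius norms with product at most $W$.
For this class, \cite[Theorem~3]{kimura2020} compares two norm-based upper
bounds derived from~\cite{neyshabur2015}, rather than the complexities
themselves.
They are written there as $\max\Rad_B$ and $\max\Rad^*_B$, and are defined as
\begin{equation}
  M=\frac{K}{\sqrt n}\max_i\|\bm{x}_i\|_2,\qquad
  M^*=\frac{K}{\sqrt n}\max_i
  \big\{\lambda\|\bm{x}_i\|_2+(1-\lambda)\|\bm{m}\|_2\big\},
\end{equation}
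where $K=2^{L+\frac12}W$ and $\bm{m}$ is the mean of the mixing partner.
The argument in~\cite{kimura2020} identifies the sample mean with the population
mean $\bm{\mu}$ for large $n$.
We treat both choices of $\bm{m}$ exactly.

\begin{theorem}\label{thm:nn}
Write $\bm{x}_i=\bm{\mu}+\bm{\epsilon}_i$. For every $n\geq1$,
\begin{equation}\label{eq:nn}
  M-M^*\leq\frac{(1-\lambda)K}{\sqrt n}
  \Big(\max_i\|\bm{\epsilon}_i\|_2+\|\bm{m}-\bm{\mu}\|_2\Big).
\end{equation}
In particular, $M-M^*\leq C^L_\lambda\max_i\|\bm{\epsilon}_i\|_2/\sqrt n$, where
$C^L_\lambda=(1-\lambda)K$ if $\bm{m}=\bm{\mu}$ and
$C^L_\lambda=2(1-\lambda)K$ if $\bm{m}=\bar{\bm{x}}$.
\end{theorem}
\begin{proof}
By the triangle inequality,
\[
  M-M^*=\frac{(1-\lambda)K}{\sqrt n}
  \Big(\max_i\|\bm{x}_i\|_2-\|\bm{m}\|_2\Big)
  \leq\frac{(1-\lambda)K}{\sqrt n}\max_i\|\bm{x}_i-\bm{m}\|_2,
\]
and $\bm{x}_i-\bm{m}=\bm{\epsilon}_i-(\bm{m}-\bm{\mu})$ gives \eqref{eq:nn}.
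Finally, $\bar{\bm{x}}-\bm{\mu}$ is the average of the $\bm{\epsilon}_i$, so its
norm is at most $\max_i\|\bm{\epsilon}_i\|_2$. \qed
\end{proof}

The case $\bm{m}=\bm{\mu}$ has the constant obtained in~\cite{kimura2020}.
For $\bm{m}=\bar{\bm{x}}$ and i.i.d.\ inputs, the extra term
$\|\bar{\bm{x}}-\bm{\mu}\|_2$ in \eqref{eq:nn} tends to zero almost surely by
the law of large numbers.

\section{The Optimal Constant for Linear Classifiers}
Theorem~\ref{thm:linear} controls the size of the change.
We finish by determining its sign and showing that the short proof loses nothing
in the constant.

\begin{proposition}\label{prop:optimal}
Let $\lambda\in[0,1]$. Then $\Rad^*_B(H_\ell)\leq\Rad_B(H_\ell)$ for every $B$.
Moreover, $\Lambda(1-\lambda)$ is the smallest constant for which
\eqref{eq:main} holds for all $n$, $d$ and $B$.
\end{proposition}
\begin{proof}
The map
$B\mapsto\Rad_B(H_\ell)=\frac{\Lambda}{n}\Es\|\sum_i\sigma_i\bm{x}_i\|_2$
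is convex and is unchanged by reordering the sample.
If $B_1,\dots,B_n$ are the cyclic shifts of $B$, then
$\tilde B=\lambda B+\frac{1-\lambda}{n}\sum_kB_k$, which proves the first claim.

For the second, let $B$ be the standard basis of $\mathbb{R}^n$ with $n\geq2$.
Then $\Rad_B(H_\ell)=\Lambda/\sqrt n$, $s^2=1-1/n$, and
$\sum_i\|\tilde{\bm{x}}_i\|_2^2=1+\lambda^2(n-1)$.
The second-moment estimate gives
$\Rad^*_B(H_\ell)\leq\frac{\Lambda}{n}\sqrt{1+\lambda^2(n-1)}$.
Since $0<s\leq1$ and the change is nonnegative,
\[
  \frac{\sqrt n}{s}\big(\Rad_B(H_\ell)-\Rad^*_B(H_\ell)\big)
  \geq\Lambda\Big(1-\sqrt{\lambda^2+(1-\lambda^2)/n}\Big).
\]
The right side tends to $\Lambda(1-\lambda)$ as $n\to\infty$. \qed
\end{proof}

\section{Conclusion and Discussion}
On average, mixup moves each input a fraction $1-\lambda$ of the way to the
mean.
Applying the triangle inequality to this displacement yields both complexity
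reduction theorems of~\cite{kimura2020}, with the optimal constant in the linear
case.
The linear theorem concerns the exact complexities.
The network theorem, here as in~\cite{kimura2020}, concerns their upper bounds,
and we make no claim about the exact complexities of networks.

\end{document}
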